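# On the Inconsistency of Pairwise Ranking Losses: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duchi, Mackey and Jordan proved that convex pairwise surrogate losses for ranking are inconsistent even in low-noise settings. We give an elementary proof. For one fixed distribution on three results, we show that every correctly ordered score vector can be replaced by an incorrectly ordered one whose surrogate risk is no larger. The verification uses convexity twice and needs no derivatives, minimizers or results from classification. The same calculation covers margin-based losses and the stronger journal versions of both theorems.

---

A ranking algorithm typically scores the results of a query and sorts them. Since the number of misordered pairs is hard to minimize, the scores are often learned by charging each observed preference a convex function of a score difference (Herbrich et al., 2000; Freund et al., 2003; Dekel et al., 2004). The main theorem of Duchi et al. (2010, Theorem 11) says that no such surrogate is consistent, even when the average preferences satisfy a strong transitivity condition. Duchi et al. (2013, Theorem 2) later removed several regularity assumptions from the statement.

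The original proof shows that the surrogate risk has a minimizer and then studies the subgradient equations at that point. We instead compare two score vectors directly. Starting from any correct ordering of three results, we move the two lower scores together until they meet. For a suitable distribution this move cannot increase the surrogate risk, whichever convex function is used.

Section 1 gives the definitions, and Section 2 contains the whole proof. Section 3 explains the choice of distribution and compares the argument with earlier ones, and Section 4 concludes.

## 1. Consistency for Pairwise Losses

We use the framework of Duchi et al. (2010). Fix a query with $m$ results. An observation is a directed acyclic graph $G$ on $\{1,\dots,m\}$, with a weight $a^G_{ij}>0$ on each edge $(i\to j)$ and $a^G_{ij}=0$ on non-edges. A score vector $\boldsymbol\alpha\in\mathbb R^m$ incurs the loss

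$$L(\boldsymbol\alpha,G)=\sum_{i<j}a^G_{ij}1_{(\alpha_i\le\alpha_j)}+\sum_{i>j}a^G_{ij}1_{(\alpha_i<\alpha_j)}.$$

Given a distribution $\boldsymbol p$ on finitely many graphs and a real-valued surrogate $\varphi$, the conditional risk and conditional surrogate risk are

$$\ell(\boldsymbol p,\boldsymbol\alpha)=\sum_G p_G L(\boldsymbol\alpha,G),\qquad W(\boldsymbol p,\boldsymbol\alpha)=\sum_G p_G\,\varphi(\boldsymbol\alpha,G).$$

Let $A(\boldsymbol p)$ be the set of minimizers of $\ell(\boldsymbol p,\cdot)$, and let $W^*(\boldsymbol p)=\inf_{\boldsymbol\alpha}W(\boldsymbol p,\boldsymbol\alpha)$.

**Definition 1.** *A surrogate $\varphi$ is* edge-consistent *if it is bounded below, is continuous in $\boldsymbol\alpha$, and satisfies, for every $\boldsymbol p$,*

$$W^*(\boldsymbol p)<\inf_{\boldsymbol\alpha\notin A(\boldsymbol p)}W(\boldsymbol p,\boldsymbol\alpha).\tag{1}$$

This property is equivalent to asymptotic consistency (Duchi et al., 2010, Theorem 6). We do not use the equivalence, but Appendix A includes a short proof of it.

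Write $a_{ij}=\sum_G p_G a^G_{ij}$ and $d_{ij}=a_{ij}-a_{ji}$. The *difference graph* has an edge $(i\to j)$ of weight $d_{ij}$ whenever $d_{ij}>0$.

**Definition 2.** *The distribution $\boldsymbol p$ is* low-noise *if $d_{ik}\ge d_{ij}+d_{jk}$ whenever $d_{ij}>0$ and $d_{jk}>0$.*

Our task is to find a low-noise $\boldsymbol p$ at which Eq. (1) fails.

## 2. The Failure of Consistency

### 2.1. Low-noise inconsistency

Let $\boldsymbol p^\circ$ be the following distribution on graphs with nodes $\{1,2,3\}$ and a single edge of weight one.

| Edge | $1\to2$ | $2\to3$ | $1\to3$ | $3\to1$ |
|---|---|---|---|---|
| Probability | $4/16$ | $1/16$ | $8/16$ | $3/16$ |

The difference graph has weights $d_{12}=4/16$, $d_{23}=1/16$ and $d_{13}=5/16$. Its only two-edge path is $1\to2\to3$, so $\boldsymbol p^\circ$ is low-noise. Moreover,

$$16\,\ell(\boldsymbol p^\circ,\boldsymbol\alpha)=3+4\cdot1_{(\alpha_1\le\alpha_2)}+1_{(\alpha_2\le\alpha_3)}+5\cdot1_{(\alpha_1\le\alpha_3)},\tag{2}$$

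so $A(\boldsymbol p^\circ)=\{\boldsymbol\alpha:\alpha_1>\alpha_2>\alpha_3\}$.

**Lemma 3.** *For any convex $\psi:\mathbb R\to\mathbb R$, the function*

$$F_\psi(\boldsymbol\alpha)=4\psi(\alpha_1-\alpha_2)+\psi(\alpha_2-\alpha_3)+8\psi(\alpha_1-\alpha_3)+3\psi(\alpha_3-\alpha_1)$$

*has the same infimum over the complement of $A(\boldsymbol p^\circ)$ as over $\mathbb R^3$.*

**Proof** Given $\alpha_1>\alpha_2>\alpha_3$, put $t=(\alpha_2-\alpha_3)/3>0$ and

$$\boldsymbol\beta=(\alpha_1,\ \alpha_2-2t,\ \alpha_3+t).$$

Then $\beta_2=\beta_3$, so $\boldsymbol\beta\notin A(\boldsymbol p^\circ)$, and it suffices to show that $F_\psi(\boldsymbol\beta)\le F_\psi(\boldsymbol\alpha)$. With $z=\beta_1-\beta_2>0$,

$$\begin{aligned}F_\psi(\boldsymbol\alpha)-F_\psi(\boldsymbol\beta)={}&12\left[\tfrac13\psi(z-2t)+\tfrac23\psi(z+t)-\psi(z)\right]\\&+3t\left[\frac{\psi(3t)-\psi(0)}{3t}-\frac{\psi(-z)-\psi(-z-t)}{t}\right].\end{aligned}$$

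The first bracket is nonnegative by convexity, since $z=\frac13(z-2t)+\frac23(z+t)$. The second is nonnegative because the chord slopes of a convex function are nondecreasing and $[0,3t]$ lies to the right of $[-z-t,-z]$. □

The main theorem follows by substitution.

**Theorem 4.** *Let $\phi:\mathbb R\to\mathbb R$ be convex, let $h$ be any real-valued function of the edge weights, and let*

$$\varphi(\boldsymbol\alpha,G)=\sum_{(i\to j)\in G}h(a^G_{ij})\,\phi(\alpha_i-\alpha_j).$$

*Then $\varphi$ is not edge-consistent, even in the low-noise setting. Specifically, if $h(1)\ge0$ or $\varphi$ is bounded below, then Eq. (1) fails at $\boldsymbol p^\circ$.*

**Proof** We have $W(\boldsymbol p^\circ,\cdot)=F_\psi/16$ with $\psi=h(1)\phi$. If $h(1)\ge0$, then $\psi$ is convex and Lemma 3 applies. If $h(1)<0$ and $\varphi$ is bounded below, then the convex function $\phi$ is bounded above on $\mathbb R$. It is therefore constant, and Eq. (1) again fails. □

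Theorem 11 of Duchi et al. (2010) is the case in which $h$ is continuous and increasing, $h(0)=0$, and $\phi$ satisfies a condition on its recession function (their Assumption A). Theorem 4 also contains Theorem 2 of Duchi et al. (2013), which keeps only $h(0)=0$ among these conditions.

### 2.2. Margin-based inconsistency

A second substitution gives Theorem 12 of Duchi et al. (2010) and its strengthening, Theorem 3 of Duchi et al. (2013).

**Theorem 5.** *Let $\phi:\mathbb R\to\mathbb R$ be convex, let $h$ be any real-valued function of the edge weights, and let*

$$\varphi(\boldsymbol\alpha,G)=\sum_{(i\to j)\in G}\phi\big(\alpha_i-\alpha_j-h(a^G_{ij})\big).$$

*Then Eq. (1) fails at the low-noise distribution $\boldsymbol p^\circ$, so $\varphi$ is not edge-consistent.*

**Proof** Apply Lemma 3 with $\psi(u)=\phi(u-h(1))$. □

Although Lemma 3 works by creating a tie, no tie-breaking rule can restore consistency.

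**Corollary 6.** *For any bounded-below $\varphi$ as in Theorem 4 or 5, there are vectors $\boldsymbol\alpha^{(n)}$, each with distinct coordinates, such that $W(\boldsymbol p^\circ,\boldsymbol\alpha^{(n)})\to W^*(\boldsymbol p^\circ)$ and*

$$\ell(\boldsymbol p^\circ,\boldsymbol\alpha^{(n)})\ge\min_{\boldsymbol\alpha}\ell(\boldsymbol p^\circ,\boldsymbol\alpha)+\tfrac1{16}\quad\text{for all }n.$$

**Proof** The complement of $A(\boldsymbol p^\circ)$ is a union of two closed half-spaces, so its points with distinct coordinates are dense in it. The function $W(\boldsymbol p^\circ,\cdot)$ is continuous, because a finite convex $\phi$ is continuous. Its infimum over these points is therefore $W^*(\boldsymbol p^\circ)$. By Eq. (2), each of them has excess risk at least $1/16$. □

## 3. Conditions for Inconsistency

To see where the probabilities come from, replace the coefficients $4,1,8,3$ in $F_\psi$ by positive numbers $w_{12},w_{23},w_{13},w_{31}$. Given $\alpha_1>\alpha_2>\alpha_3$, set

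$$y=\alpha_2-\alpha_3,\qquad\lambda=\frac{w_{12}}{w_{12}+w_{13}},\qquad\beta_1=\alpha_1,\qquad\beta_2=\beta_3=\alpha_3+\lambda y.$$

Then $z=\beta_1-\beta_2$ equals $\lambda(\alpha_1-\alpha_2)+(1-\lambda)(\alpha_1-\alpha_3)$. By convexity, the combined cost of the two edges leaving node 1 does not increase. Let $s_-\le s_+$ be the chord slopes of $\psi$ on $[-z-\lambda y,-z]$ and on $[0,y]$. The other two edges give

$$F_\psi(\boldsymbol\alpha)-F_\psi(\boldsymbol\beta)\ \ge\ y\,(w_{23}s_+-\lambda w_{31}s_-)\ \ge\ y\,(w_{23}-\lambda w_{31})\,s_-.\tag{3}$$

If $w_{23}=\lambda w_{31}$, the right side vanishes, and we need to know nothing more about $\psi$. Taking $\lambda=1/3$ gives the weights $(k,1,2k,3)$. After normalization these are low-noise when $2k-3\ge k+1$, that is, when $k\ge4$. We used $k=4$. Any larger $k$ gives an example that satisfies the low-noise inequality strictly.

### 3.1. Relationship to prior work

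The inconsistency theorems are due to Duchi et al. (2010; 2013). So are the pattern of four edges on three nodes and its realization by single-edge graphs of equal weight, which they use for margin-based losses. Our contribution is the direct comparison in Lemma 3, together with probabilities that make it valid for every convex function.

Their 2010 proof has four steps:

1. A reduction to binary classification and the calibration theorem of Bartlett et al. (2006) give $\phi'(0)<0$.
2. Assumption A and a compactness argument give a finite minimizer (their Lemma 9).
3. A sign analysis of the subgradient equations shows that this minimizer is misordered (their Lemma 10).
4. Continuity of $h$ is used to choose edge weights to which that lemma applies.

The journal version weakens the hypotheses, but its argument also passes through classification calibration and a version of their Lemma 10. The proof in Section 2 has no counterpart to steps 1, 2 and 4, and it replaces step 3 by one identity.

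Eq. (3) also recovers their Lemma 10. Its first condition is $w_{23}<\lambda w_{31}$, and its hypothesis $\psi'(0)<0$ forces $s_-<0$, so the right side of Eq. (3) is positive. The second condition is handled by the map $\boldsymbol\alpha\mapsto(-\alpha_3,-\alpha_2,-\alpha_1)$, which preserves the correct ordering and exchanges $w_{12}$ and $w_{23}$.

Calauzènes et al. (2012) rule out convex score-based surrogates for the pairwise disagreement loss without assuming a pairwise form. Ramaswamy & Agarwal (2016) bound from below the dimension of any calibrated convex surrogate for this loss. Those impossibility results do not carry over to low-noise distributions, where a convex score-based surrogate can be consistent (Duchi et al., 2010, Corollary 15). Gao & Zhou (2011) prove a related negative result for multilabel ranking, while Lan et al. (2012) show that pairwise losses become consistent under a different distributional assumption.

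## 4. Discussion

One low-noise distribution of unweighted comparisons defeats every convex loss of either pairwise form. The proof also shows why. Results 2 and 3 both lose to result 1, and convexity favors giving them equal margins below it. The occasional win of 3 over 1 pulls result 3 upward at least as hard as the rare win of 2 over 3 holds the two apart. This happens even though the net preferences $d_{ij}$ are exactly the differences of the scores $(5,1,0)/16$. Thus consistency cannot be recovered by strengthening the low-noise inequality to an equality.

## A. Auxiliary Proof

For completeness we prove the equivalence mentioned after Definition 1. The idea of arguing separately at each query, which avoids any estimate uniform in $\boldsymbol p$, is due to Steinwart (2007). Duchi et al. (2013, Proposition 2) note its application to ranking.

Let $Z$ be a random query together with its result set, and let $\boldsymbol p_Z$ be the conditional law of $G$ given $Z$. As in Section 1 of Duchi et al. (2010), result sets have bounded size and there are finitely many possible graphs. Here $L$ may be any real-valued loss that depends on the scores only through their ordering, so it takes finitely many values. For a measurable scoring function $\boldsymbol f$, let $R(\boldsymbol f)=\mathbb E L(\boldsymbol f(Z),G)$ and $R_\varphi(\boldsymbol f)=\mathbb E\varphi(\boldsymbol f(Z),G)$. Denote their infima by $R^*$ and $R^*_\varphi$.

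**Theorem 7** (Duchi et al., 2010, Theorem 6). *A continuous, bounded-below surrogate $\varphi$ is edge-consistent if and only if, for every law of $(Z,G)$, the convergence $R_\varphi(\boldsymbol f_n)\xrightarrow{p}R_\varphi^*$ implies $R(\boldsymbol f_n)\xrightarrow{p}R^*$.*

**Proof** By continuity, $W^*(\boldsymbol p_Z)$ is an infimum over rational vectors, so it is measurable. It is bounded, since it lies between $\inf\varphi$ and $\max_G\varphi(\boldsymbol 0,G)$. Enumerate the rational vectors and select, for each $Z$, the first one whose value is within $\varepsilon$ of this infimum. The selection is measurable, and letting $\varepsilon\to0$ gives $R_\varphi^*=\mathbb EW^*(\boldsymbol p_Z)$.

Suppose that $\varphi$ is edge-consistent and that $R_\varphi(\boldsymbol f_n)\to R_\varphi^*$ for a deterministic sequence. The nonnegative variables $W(\boldsymbol p_Z,\boldsymbol f_n(Z))-W^*(\boldsymbol p_Z)$ tend to zero in mean. Every subsequence thus has a further subsequence along which they tend to zero almost surely. Along it, Eq. (1) shows that almost surely $\boldsymbol f_n(Z)\in A(\boldsymbol p_Z)$ eventually, and bounded convergence gives

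$$R(\boldsymbol f_n)\to\mathbb E\min_{\boldsymbol\alpha}\ell(\boldsymbol p_Z,\boldsymbol\alpha)\le R^*.$$

Since $R(\boldsymbol f_n)\ge R^*$, the whole sequence of risks converges to $R^*$. This holds for every deterministic sequence, so for each $\varepsilon>0$ there is a $\delta>0$ such that $R_\varphi(\boldsymbol f)<R_\varphi^*+\delta$ implies $R(\boldsymbol f)<R^*+\varepsilon$. The statement for convergence in probability follows.

Conversely, suppose that Eq. (1) fails at $\boldsymbol p$. Take a single query with conditional law $\boldsymbol p$, and choose scores outside $A(\boldsymbol p)$ whose surrogate risks tend to $W^*(\boldsymbol p)$. Their excess risks stay bounded away from zero, because $\ell(\boldsymbol p,\cdot)$ takes finitely many values. □
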